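\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ball}{\overline{\mathbb{B}}}
\newcommand{\pc}{\partial^c}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\di}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Ties and uniform gradient approximation in Wasserstein distributionally robust optimization}
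\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual objective of Wasserstein distributionally robust optimization has kinks, so the gradients of its entropic smoothing cannot converge uniformly. They are known to converge graphically, at the rate $\sqrt{\beta|\log\beta|}$ in the regularization level $\beta$. We ask how large the obstruction to uniform convergence is for typical data. Consider the quadratic cost, $p$ parameters and $n$ data points in $\R^d$. For almost every data set, we show that no parameter value gives more than $p+1$ points a nonunique worst-case perturbation. For smooth losses and data with a density of bounded variation, we prove that the smoothed gradient computed from $m$ samples is within
$O\big(\beta|\log\beta|+(\log m/m)^{2/d}+p\log n/n\big)$
of every subgradient of the empirical objective at the same point, uniformly over the parameters. No concavity or nondegeneracy of the inner problem is assumed. The first term is optimal, and the other two are optimal up to their logarithms. As a consequence, gradient methods can use a stepsize independent of $\beta$, and about $\varepsilon^{-d/2}$ samples suffice for $\varepsilon$-stationarity, where an analysis through function values needs $\varepsilon^{-d}$.
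\end{abstract}

\section{Introduction}

Let $\xi_1,\dots,\xi_n\in\R^d$ be training data with empirical distribution $\widehat P_n$, and let $\ell(\theta,z)$ be the loss of a model $\theta\in\Theta\subset\R^p$ at a point $z$. Wasserstein distributionally robust optimization (WDRO) protects the model against distribution shifts by solving
\begin{equation}\label{eq:wdro}
\min_{\theta\in\Theta}\ \sup_{Q:\ W_2^2(\widehat P_n,Q)\le\rho}\E_{z\sim Q}[\ell(\theta,z)],
\end{equation}
where $\rho>0$ and $W_2$ is the quadratic Wasserstein distance. By duality \cite{BM,GK}, this amounts to minimizing, over $w=(\theta,\lambda)$ with $\lambda\ge0$, the function $F(w)=\frac1n\sum_{i=1}^nH(w,\xi_i)$, where
\[
H(w,x)=\sup_{z\in\R^d}h(w,x,z),\qquad h(w,x,z)=\ell(\theta,z)+\lambda(\rho-\|x-z\|^2).
\]
The inner problem is generally nonconcave. Entropic smoothing \cite{WGX,AIM} replaces it by an integral against a probability measure $\pi$:
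\[
F^{\beta,\pi}(w)=\frac1n\sum_{i=1}^nH^{\beta,\pi}(w,\xi_i),\qquad
H^{\beta,\pi}(w,x)=\beta\log\int e^{h(w,x,z)/\beta}\di\pi(z).
\]
We write $F^\beta$ when $\pi$ is a fixed reference distribution $\pi_0$. We write $F^{\beta,m}$ when $\pi$ is the empirical measure $\widehat\pi_m$ of $m$ i.i.d.\ draws from $\pi_0$, independent of the data.

Le \cite{Le} proved that the graph of $\nabla F^\beta$ approaches that of the Clarke subdifferential $\pc F$ at the rate $\sqrt{\beta|\log\beta|}$. Thus a smoothed gradient is close to \emph{some} subgradient at \emph{some nearby} point. The same paper points out that a uniform comparison at the same point is impossible in general, because $\pc F$ jumps when an inner maximizer switches. However, a switch at one data point changes only one term in an average of $n$. This suggests the following question.
\begin{quote}
\emph{How many data points can switch at the same parameter, and what is the true size of the uniform gradient error?}
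\end{quote}
On a compact parameter set $K$, this error is
\begin{equation}\label{eq:error}
\Err(\beta,\pi):=\sup_{w\in K}\ \max_{v\in\pc F(w)}\|\nabla F^{\beta,\pi}(w)-v\|.
\end{equation}
The supremum matters, since a learned parameter depends on the data and may well sit at a kink.

\paragraph{Contributions.}
In Section~\ref{sec:ties} we show that, for almost every data set, at most $p+1$ points switch at once. In Section~\ref{sec:uniform} we prove that, when the data have a density of bounded variation,
\begin{equation}\label{eq:headline}
\Err(\beta,\widehat\pi_m)=O\Big(\beta|\log\beta|+\Big(\frac{\log m}{m}\Big)^{2/d}+\frac{p\log n}{n}\Big)
\end{equation}
with high probability, with no relation required between $\beta$, $m$ and $n$. This follows from a statement valid for every reference measure: up to $p\log n/n$, the gradient error is \emph{linear} in the error on function values. We also show that $\pc F$ is Lipschitz up to the same additive term. Section~\ref{sec:lower} gives lower bounds for all three terms of \eqref{eq:headline}, and Section~\ref{sec:methods} draws the consequences for gradient methods.

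\subsection{Connections with related literature}

\paragraph{Entropic smoothing.}
The closest work is \cite{Le}. Its rate is obtained by converting a value error into a graphical error through \cite{DD}, which costs a square root, and its treatment of $m$ is qualitative. Liu, Khan, Mancino-Ball and Xu \cite{Liu} prove guarantees for Goldstein stationarity, which also involves subgradients at nearby points. These results hold for arbitrary data. We use randomness of the data to remove both the displacement and the square root. When $\lambda$ is large enough to make the inner problem strongly concave, $F$ is smooth \cite{Sinha}. Our results allow every $\lambda$ compatible with the growth of the loss.

\paragraph{Empirical subdifferentials.}
Graphical comparisons of empirical and population subdifferentials are given in \cite{DD,Le26}. Passing through a population objective would not yield \eqref{eq:headline}, because each of the two vectors in \eqref{eq:error} typically fluctuates by $n^{-1/2}$. We show that these fluctuations cancel. Our count of ties is analogous to the fact that a quantile regression fit generically interpolates no more observations than it has parameters \cite{KB}. A Lipschitz estimate for empirical subgradients with a remainder of order $\log n/n$ appears in \cite[Proposition~15]{Diaz}, for a different problem over orthogonal frames.

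\paragraph{Singularities of convex functions.}
Our tools come from the convexity of $H(w,x)+\lambda\|x\|^2$ in the \emph{data} variable $x$. Lemma~\ref{lem:singular} is a parametric form of the classical covering of singular sets by Lipschitz graphs \cite{Zaj,AAC}. Lemma~\ref{lem:width} is related to the integral bound of Carlier, Delalande and M\'erigot on the oscillation of subdifferentials over small balls \cite[Corollary~2.2]{CDM}. It is also related to the principle that a random linear term isolates an optimizer \cite{MVV,SN}. Integration by parts against a one-sided Hessian bound, used in Proposition~\ref{prop:average}, is familiar from Hamilton--Jacobi equations \cite{LT}. That averages of entropic maps can converge faster than the maps themselves is known in semidiscrete optimal transport \cite{SGK}.

\subsection{Organization of the paper}
All results on WDRO are stated in Section~\ref{sec:main}. Section~\ref{sec:convex} studies approximate subgradients of a convex function at random points, and Section~\ref{sec:abstract} analyzes an inexact gradient method. Neither section is specific to WDRO. They are used in Section~\ref{sec:proofs} to prove the main results.

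\paragraph{Notations and essential definitions.}
We write $\ball(x,r)$ for closed Euclidean balls and $\ball$ for the unit ball. The dimension of a set is that of its affine hull. The Clarke subdifferential \cite{Clarke} is $\pc$, and the convex subdifferential is $\partial$. For a compact convex set $K$, $\Pi_K$ is the projection and $N_K$ the normal cone. The total variation of $f\in L^1(\R^d)$ is the mass $|Df|(\R^d)$ of its distributional gradient. It equals $\int\|\nabla f\|$ when $f$ is smooth.

\section{Main results}\label{sec:main}

As in \cite{Le}, we work on $K=\Theta\times\Lambda$, where $\Theta\subset\R^p$ is nonempty, compact and convex, $p\ge1$, and $\Lambda=[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

\subsection{Ties for almost every data set}\label{sec:ties}

\begin{assumption}\label{ass:growth}
The loss $\ell:\R^p\times\R^d\to\R$ is locally Lipschitz. There exist $L\ge1$ and $\bar\lambda\in[0,\lambda_{\min})$ such that $\Theta\subset\ball(0,L)$, the data lie in $X:=\ball(0,L)\subset\R^d$, and
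\[
|\ell(\theta,z)|\le L+\bar\lambda\|z\|^2\qquad\text{for all }\theta\in\Theta+\ball,\ z\in\R^d.
\]
\end{assumption}

Set $\tau=(\lambda_{\min}-\bar\lambda)/2$. For $(w,x)\in K\times X$ we have
$h(w,x,z)-h(w,x,0)\le 2L+2\lambda_{\max}L\|z\|-2\tau\|z\|^2$.
We may therefore fix $R\ge2$, depending only on $L,\bar\lambda,\Lambda$, such that
\begin{equation}\label{eq:tail}
h(w,x,z)\le H(w,x)-2-\tau\|z\|^2\qquad\text{whenever }\|z\|\ge R-1.
\end{equation}
Let $Z=\ball(0,R)$ and let $M(w,x)$ be the set of maximizers of $h(w,x,\cdot)$. It is a nonempty subset of $Z$, also for $w$ in a neighborhood of $K$. When $\ell$ is $C^1$, we set
\[
g(w,x,z):=\nabla_wh(w,x,z)=\big(\nabla_\theta\ell(\theta,z),\ \rho-\|x-z\|^2\big).
\]
The envelope formula \cite[Theorem~2.8.2]{Clarke} and the sum rule for regular functions then give
\begin{equation}\label{eq:envelope}
\pc F(w)=\frac1n\sum_{i=1}^n\conv\{g(w,\xi_i,z):z\in M(w,\xi_i)\}.
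\end{equation}

\begin{theorem}[Number of ties]\label{th:ties}
Under Assumption~\ref{ass:growth}, for Lebesgue-almost every $(\xi_1,\dots,\xi_n)\in X^n$,
\[
\sum_{i=1}^n\dim M(w,\xi_i)\le p+1\qquad\text{for all }w\in K.
\]
In particular, at each $w\in K$ at most $p+1$ data points have more than one maximizer. If $\ell$ is $C^1$ and $G=\max_{K\times X\times Z}\|g\|$, then $\diam\pc F(w)\le 2G(p+1)/n$ for all $w\in K$.
\end{theorem}
\begin{proof}See Section~\ref{sec:potentials}.\end{proof}

The count needs no differentiability, so it covers ReLU networks satisfying the growth bound. It also describes the worst-case distributions in \eqref{eq:wdro}. Suppose that $\lambda\in\Lambda$ minimizes $F(\theta,\cdot)$ over $[0,\infty)$. Write a worst-case distribution as $Q=\frac1n\sum_iQ_i$, where an optimal coupling sends $\xi_i$ to $Q_i$. Duality gives
\[
F(w)=\E_Q[\ell(\theta,\cdot)]\le\frac1n\sum_i\int h(w,\xi_i,z)\di Q_i(z)\le F(w),
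\]
so $Q_i$ is carried by $M(w,\xi_i)$. Hence \emph{all} worst-case distributions at $\theta$ send the same $n-p-1$ or more data points to the same locations, even when $\theta$ is chosen from the data.

\subsection{Uniform estimates for entropic smoothing}\label{sec:uniform}

Rates require some smoothness of the loss and of the law of the data.

\begin{assumption}\label{ass:smooth}
The loss is $C^1$, and there exists $L'>0$ such that:
\begin{enumerate}
\item $\|\nabla_\theta\ell(\theta,z)\|\le L'e^{L'\|z\|}$ on $(\Theta+\ball)\times\R^d$;
\item $\nabla\ell$ is $L'$-Lipschitz on $\Theta\times Z$;
\item for $\theta\in\Theta$, the map $\nabla_\theta\ell(\theta,\cdot)$ is differentiable on $Z$, and its differential is $L'$-Lipschitz in operator norm.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:data}
We have $n\ge2$. The points $\xi_i\in X$ are independent with densities $f_i$, and $f=\frac1n\sum_if_i$ has total variation $V=|Df|(\R^d)<\infty$.
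\end{assumption}

Items 2 and 3 of Assumption~\ref{ass:smooth} hold for every $C^3$ loss. Assumption~\ref{ass:data} covers i.i.d.\ data with a compactly supported Lipschitz density, or uniform on a convex body. It also covers an \emph{arbitrary} bounded data set perturbed by independent uniform noise in a ball of radius $r$, with $V\le d/r$.

Throughout, $C$ denotes constants depending only on $L,L',\bar\lambda,\Lambda,\rho$. In particular, they do not depend on $p$, $d$ or $V$. For $t\ge1$ we set
\[
\kappa=d+\sqrt d\,V,\qquad \gamma=\frac{p\log(\kappa n)+t}{n},\qquad
\delta(\beta,\pi)=\beta+\sup_{K\times X}\big(H-H^{\beta,\pi}\big).
\]
Since $H^{\beta,\pi}\le H$, the last quantity measures the error on function values.

\begin{theorem}[Uniform gradient approximation]\label{th:main}
Under Assumptions~\ref{ass:growth}--\ref{ass:data}, fix $\beta>0$ and a probability measure $\pi$ on $\R^d$ such that $\delta:=\delta(\beta,\pi)\le1$. With probability at least $1-e^{-t}$,
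\[
\Err(\beta,\pi)\le C(\kappa\delta+\gamma).
\]
If $\delta\le(\kappa n)^{-3}$, the right-hand side can be replaced by $C(p+t)/n$.
\end{theorem}

\begin{theorem}[Nearly Lipschitz subdifferential]\label{th:lip}
Under Assumptions~\ref{ass:growth}--\ref{ass:data}, with probability at least $1-e^{-t}$,
\[
\|v-v'\|\le C\big(\kappa\|w-w'\|+\gamma\big)\qquad\text{for all }w,w'\in K,\ v\in\pc F(w),\ v'\in\pc F(w').
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:uniformproof} for both theorems.\end{proof}

\paragraph{On sampling approximation.}
To specialize Theorem~\ref{th:main}, we use the lower bound on $\pi_0$ from \cite[Assumption~2]{Le}. It holds for nondegenerate Gaussian measures.

\begin{assumption}\label{ass:ref}
There exists $a_0>0$ such that $\pi_0(\ball(z,r))\ge a_0r^d$ for all $z\in Z$ and $r\in(0,1]$.
\end{assumption}

Constants denoted by $C_0$ may depend, in addition, on $d$, $V$ and $a_0$.

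\begin{corollary}\label{cor:rate}
Under Assumptions~\ref{ass:growth}--\ref{ass:ref}, there exists $C_0$ with the following property. Let $\beta\in(0,e^{-1}]$, $m\ge2$ and $t\ge1$ be such that
\begin{equation}\label{eq:eps}
\bar\varepsilon:=\beta|\log\beta|+\Big(\frac{\log m+t}{m}\Big)^{2/d}+\frac{p\log n+t}{n}\le\frac1{C_0}.
\end{equation}
Then, with probability at least $1-2e^{-t}$,
\[
\pc F(w)\subset\nabla F^{\beta,m}(w)+C_0\bar\varepsilon\,\ball\qquad\text{for all }w\in K.
\]
The same holds for $F^\beta$, with the middle term removed from $\bar\varepsilon$.
\end{corollary}
\begin{proof}See Section~\ref{sec:uniformproof}.\end{proof}

A uniform bound is also a graphical bound. So, for such data and losses, the corollary improves the graphical rate of \cite[Theorem~2.3]{Le} whenever $\beta|\log\beta|\gg(p\log n/n)^2$.

\subsection{Optimality of the estimates}\label{sec:lower}

\begin{proposition}\label{prop:lower}
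Let $\Lambda=[1/4,1/2]$, let $\pi_0$ be the standard Gaussian measure, and let the data be i.i.d.\ uniform on the unit ball of $\R^d$. There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item Let $d=1$ and let $\ell(\theta,z)=\frac12z^2-\frac12(|z|-1)_+^2$ be the Huber loss. Then $\E[\Err(\beta,\pi_0)]\ge c\beta|\log\beta|$ for all $\beta\le c$ and all $n$.
\item Let $\ell=0$. For all $\beta$, all $n$, and every fixed $\pi$ supported on at most $m$ points, $\E[\Err(\beta,\pi)]\ge\frac12(2m)^{-2/d}$.
\item Let $\theta=(\vartheta,\vartheta_0)\in\Theta=\ball\times[-1,1]$, so that $p=d+1$, and let $\ell(\theta,z)=\sqrt{1+(\langle\vartheta,z\rangle-\vartheta_0)^2}$. If $n\ge d$, then $\Err(\beta,\pi)\ge\frac{\sqrt3}{2}\frac{p-1}{n}$ for all $\beta$, all $\pi$ and every realization of the data.
\item Let $d=1$, $\Theta=[-2,2]$, $\ell(\theta,z)=\sqrt{1+(z-\theta)^2}$ and $\beta=1/(n\log n)$. With probability tending to one as $n\to\infty$, $\Err(\beta,\pi_0)\ge c\log n/(n\log\log n)$.
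\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{sec:lowerproof}.\end{proof}

In items 1 and 2 the parameter $\theta$ plays no role, and we take $\Theta=[-1,1]$. All four losses satisfy Assumptions~\ref{ass:growth} and~\ref{ass:smooth} with $\bar\lambda=1/8$ and absolute constants $L,L'$. Item 3 therefore shows that the order $p/n$ in Theorem~\ref{th:ties} and in the last part of Theorem~\ref{th:main} is exact. In item 4 we have $\beta|\log\beta|=O(1/n)$, so the factor $\log n$ in \eqref{eq:headline} cannot be removed. We do not determine whether the factor $\log m$ is needed.

\subsection{Stochastic gradient methods with a constant stepsize}\label{sec:methods}

Draw the $m$ reference samples once. From $w_0\in K$, iterate
\begin{equation}\label{eq:sgd}
w_{k+1}=\Pi_K(w_k-\alpha g_k),\qquad g_k=\frac1B\sum_{j=1}^B\nabla_wH^{\beta,\widehat\pi_m}(w_k,\xi_{i_{k,j}}),
\end{equation}
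where the indices $i_{k,j}$ are independent and uniform in $\{1,\dots,n\}$. We measure stationarity for the unregularized objective at the iterate itself, using its \emph{worst} subgradient:
\begin{equation}\label{eq:S}
S(w):=\max_{v\in\pc F(w)}\dist(-v,N_K(w)).
\end{equation}

\begin{proposition}\label{prop:sgd}
In the setting of Corollary~\ref{cor:rate}, the following holds with probability at least $1-3e^{-t}$ over the data and the reference samples. For all $w_0\in K$, $0<\alpha\le1/(C\kappa)$ and $B,T\ge1$,
\[
\frac1T\sum_{k=1}^T\E[S(w_k)^2]\le C_0\Big(\frac1{\alpha T}+\frac1B+\bar\varepsilon^{\,2}\Big),
\]
where the expectation is over the indices. The term $1/B$ is absent if $g_k=\nabla F^{\beta,m}(w_k)$.
\end{proposition}
\begin{proof}See Section~\ref{sec:uniformproof}.\end{proof}

Consider a target accuracy $\varepsilon$ larger than a constant multiple of $p\log n/n$. Up to logarithms, it is reached with
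\[
\beta\asymp\varepsilon,\qquad m\asymp\varepsilon^{-d/2},\qquad T\asymp\varepsilon^{-2},
\]
and $O(\min\{n,\varepsilon^{-2}\})$ data points per iteration. For comparison, \cite[Proposition~2.4]{Le} uses one data point per iteration and bounds the squared gradient of the Moreau envelope by $\log T/\sqrt T$ plus the sampling error on function values. That bound calls for a value error of order $\varepsilon^2$, and hence for $m\gtrsim\varepsilon^{-d}$ already when $\ell=0$.

\section{Approximate subgradients of convex functions at random points}\label{sec:convex}

\subsection{Singular points in a parametrized family}

\begin{lemma}\label{lem:singular}
Let $W\subset\R^q$, and let $\Phi:W\times\R^D\to\R$ be Lipschitz and convex in its second variable. For almost every $x\in\R^D$, we have $\dim\partial_x\Phi(w,x)\le q$ for all $w\in W$.
\end{lemma}
\begin{proof}
Suppose that $\dim\partial_x\Phi(w,x)\ge q+1$. For some set $I$ of $q+1$ coordinates, the projection of this convex set on $\R^I$ contains a ball $\ball(v,r)$ with rational $v$ and rational $r>0$. Let $\Sigma$ be the set of pairs $(w,x)$ with this property for one triple $(I,v,r)$. There are countably many triples, so it suffices to show that $\Sigma$ projects onto a null subset of $\R^D$.

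Write $x=(y,\zeta)$ with $y\in\R^I$. For two points $(w,y,\zeta)$ and $(w',y',\zeta')$ of $\Sigma$, the subgradient inequality gives
\[
\Phi(w,y',\zeta)\ge\Phi(w,y,\zeta)+\langle v,y'-y\rangle+r\|y'-y\|.
\]
Adding the inequality with the two points exchanged yields
\[
r\|y-y'\|\le\operatorname{Lip}(\Phi)\,\|(w,\zeta)-(w',\zeta')\|.
\]
On $\Sigma$, the point $x$ is thus a Lipschitz function of $(w,\zeta)\in\R^{D-1}$. A Lipschitz image of a subset of $\R^{D-1}$ is null in $\R^D$.
\end{proof}

\subsection{Mean square estimates}

In the rest of this section, Assumption~\ref{ass:data} holds and $u:\R^d\to\R$ is convex and $R$-Lipschitz, so that $\partial u$ takes values in $Z$. The next definition lets us treat near-maximizers and Gibbs measures together.

\begin{definition}\label{def:D}
For $\eta>0$, let $\cD_\eta u(x)$ be the set of probability measures $\mu$ on $Z$ such that
\[
\eta\log\int e^{\langle y,z\rangle/\eta}\di\mu(z)\le u(x+y)-u(x)+\eta\qquad\text{for all }y\in\R^d.
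\]
\end{definition}

The Dirac masses in $\cD_\eta u(x)$ correspond to the usual $\eta$-subgradients. By Jensen's inequality the left-hand side is nonincreasing in $\eta$, so $\cD_\eta u(x)$ grows with $\eta$.

\begin{lemma}[Width of the approximate subdifferential]\label{lem:width}
There is a Borel function $\sigma=\sigma_\eta[u]:\R^d\to[0,2R]$ such that $\int\sigma^2f\le40R\kappa\eta$ and
\[
\int\|z-v\|^2\di\mu(z)\le\sigma(x)^2\qquad\text{for all }x\in\R^d,\ v\in\partial u(x),\ \mu\in\cD_\eta u(x).
\]
\end{lemma}
\begin{proof}
Let $(e_j)$ be the canonical basis, and set
\[
a_j(x)=\sup_{s>0}\frac{u(x)-u(x-se_j)-\eta}{s},\qquad b_j(x)=\inf_{s>0}\frac{u(x+se_j)-u(x)+\eta}{s}.
\]
These are Borel functions. The interval $[a_j(x),b_j(x)]$ is the $\eta$-subdifferential of $s\mapsto u(x+se_j)$ at $0$, and it contains $v_j$. Define $\sigma^2=\min\{4R^2,\ 5\sum_j(b_j-a_j)^2\}$.

\emph{Pointwise bound.} Let $b>b_j(x)$, and choose $s>0$ with $u(x+se_j)-u(x)+\eta\le sb$. Since $u(x+se_j)-u(x)\ge sv_j$, we have $s(b-v_j)\ge\eta$. Definition~\ref{def:D} gives $\int e^{s(z_j-b)/\eta}\di\mu\le1$. By Markov's inequality, for $r\ge0$,
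\[
\mu\big(z_j-v_j\ge(1+r)(b-v_j)\big)\le e^{-rs(b-v_j)/\eta}\le e^{-r}.
\]
As $\int_0^\infty(1+r)^2e^{-r}\di r=5$, letting $b\downarrow b_j(x)$ gives $\int(z_j-v_j)_+^2\di\mu\le5(b_j-v_j)^2$. Symmetrically, $\int(v_j-z_j)_+^2\di\mu\le5(v_j-a_j)^2$. Summing over $j$ and recalling that $\|z-v\|\le2R$ proves the pointwise bound.

\emph{Integral bound.} Let $\varphi$ be the restriction of $u$ to a line parallel to $e_j$, and let $\varphi^*$ be its conjugate, whose domain lies in $[-R,R]$. Put $\Gamma(s,y)=\varphi(s)+\varphi^*(y)-sy\ge0$. At the point $s$ of the line, $[a_j,b_j]=\{y:\Gamma(s,y)\le\eta\}$. Wherever $\varphi'(s)$ exists, it lies in this interval, so
\[
(b_j-a_j)^2\le4\int_{a_j}^{b_j}|\varphi'(s)-y|\di y=4\int_{\operatorname{dom}\varphi^*}|\partial_s\Gamma(s,y)|\,\mathbf 1_{\{\Gamma(s,y)\le\eta\}}\di y.
\]
For fixed $y$, the function $\Gamma(\cdot,y)$ is convex and nonnegative. Its total variation on the interval where it is at most $\eta$ is therefore at most $2\eta$. Fubini's theorem gives
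\[
\int_\R(b_j-a_j)^2\di s\le16R\eta.
\]
On almost every such line, the essential supremum of the compactly supported function $f$ is at most half of its variation along the line. These variations integrate to $|D_jf|(\R^d)$ \cite[Section~3.11]{AFP}. Hence $\int(b_j-a_j)^2f\le8R\eta\,|D_jf|(\R^d)$. We conclude using $\sum_j|D_jf|(\R^d)\le\sqrt d\,V\le\kappa$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
For all $q>1$ and $k>0$,
\[
\PP\Big(\sum_{i=1}^n\sigma_\eta[u](\xi_i)\ge2Rk\Big)\le q^{-k}\exp\big(3qn\sqrt{\kappa\eta}\big).
\]
\end{lemma}
\begin{proof}
The variables $U_i=\sigma_\eta[u](\xi_i)/(2R)$ are independent and lie in $[0,1]$, so $q^{U_i}\le1+qU_i$. Lemma~\ref{lem:width}, the Cauchy--Schwarz inequality and $R\ge2$ give $\sum_i\E U_i\le3n\sqrt{\kappa\eta}$. Apply Markov's inequality to $q^{\sum_iU_i}$.
\end{proof}

\subsection{Cancellation in averages}

Lemma~\ref{lem:width} allows an error of order $\sqrt\eta$ at a typical point. We now show that the errors cancel to order $\eta$ when the barycenters of the measures form the gradient of a function close to $u$.

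\begin{proposition}\label{prop:average}
Let $\tilde u:\R^d\to\R$ be Lipschitz, with $|\tilde u-u|\le\eta$ on $X$. Let $(\mu_x)$ be a Borel family of measures such that, for almost every $x\in X$,
\[
\mu_x\in\cD_\eta u(x)\qquad\text{and}\qquad\int z\di\mu_x(z)=\nabla\tilde u(x).
\]
Let $\psi:\R^d\times Z\to\R$ be continuous and differentiable in $z$. Assume that $\|\nabla_z\psi\|\le A$ on $X\times Z$ and that $\nabla_z\psi$ is $A$-Lipschitz in each of its two arguments. Set
\[
Y(x)=\int\psi(x,z)\di\mu_x(z)-\psi(x,\nabla u(x)).
\]
There is $C_R$, depending only on $R$, such that for all $s>0$, with probability at least $1-2e^{-s}$,
\[
\Big|\frac1n\sum_{i=1}^nY(\xi_i)\Big|\le C_RA\Big(\kappa\eta+\frac sn\Big).
\]
\end{proposition}
\begin{proof}
Write $\sigma=\sigma_\eta[u]$ and $P(x)=\nabla_z\psi(x,\nabla u(x))$. By Lemma~\ref{lem:width} and Taylor's formula, almost everywhere on $X$,
\begin{equation}\label{eq:taylor}
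|Y|\le A\sigma,\qquad|Y-\langle P,\nabla\tilde u-\nabla u\rangle|\le\tfrac A2\sigma^2.
\end{equation}
We claim that
\begin{equation}\label{eq:ibp}
\Big|\int f\,\langle P,\nabla\tilde u-\nabla u\rangle\Big|\le A\eta\,(V+d+RV).
\end{equation}
Let $f_k$ and $u_k$ be the convolutions of $f$ and $u$ with a smooth probability density supported in $\ball(0,1/k)$. Then $u_k$ is convex, $\nabla u_k$ takes values in $Z$, and $\int\|\nabla f_k\|\le V$. The field $P_k(x)=\nabla_z\psi(x,\nabla u_k(x))$ is locally Lipschitz. At a point where it is differentiable, its derivative in a unit direction $e$ has norm at most $A(1+\|\nabla^2u_k\,e\|)$. We compute the divergence in an orthonormal eigenbasis of the positive semidefinite matrix $\nabla^2u_k$, and obtain
\[
|\operatorname{div}P_k|\le A(d+\Delta u_k).
\]
Moreover, $\int f_k\Delta u_k=-\int\langle\nabla f_k,\nabla u_k\rangle\le RV$. On the support of $f_k$ we have $|\tilde u-u|\le\eta+o(1)$ and $\|P_k\|\le A+o(1)$ as $k\to\infty$. Integration by parts gives
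\[
\Big|\int f_k\langle P_k,\nabla\tilde u-\nabla u\rangle\Big|
=\Big|\int(\tilde u-u)\big(\langle\nabla f_k,P_k\rangle+f_k\operatorname{div}P_k\big)\Big|
\le A\eta(V+d+RV)+o(1).
\]
Since $f_k\to f$ in $L^1$, and $P_k\to P$ almost everywhere and boundedly on $X+\ball$, this proves \eqref{eq:ibp}.

From \eqref{eq:taylor}, \eqref{eq:ibp} and Lemma~\ref{lem:width} we deduce
\[
\Big|\frac1n\sum_i\E Y(\xi_i)\Big|\le C_RA\kappa\eta,\qquad
\frac1n\sum_i\E[Y(\xi_i)^2]\le40RA^2\kappa\eta,\qquad|Y(\xi_i)|\le2RA.
\]
By Bernstein's inequality \cite[Section~2.8]{BLM}, the average deviates from its mean by at most $C_RA(\sqrt{\kappa\eta s/n}+s/n)$ with probability at least $1-2e^{-s}$. Finally, $\sqrt{\kappa\eta s/n}\le\kappa\eta+s/n$.
\end{proof}

\section{Gradient methods for nearly smooth functions}\label{sec:abstract}

The usual analysis of inexact projected gradient methods for smooth functions, as in \cite{GLZ}, tolerates an additive defect in the Lipschitz condition.

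\begin{proposition}\label{prop:descent}
Let $F$ be locally Lipschitz near a compact convex set $K$, and define $S$ by \eqref{eq:S}. Assume that $\|v-v'\|\le L_0\|w-w'\|+\varepsilon_0$ for all $w,w'\in K$, $v\in\pc F(w)$ and $v'\in\pc F(w')$. Let $w_0\in K$ and $w_{k+1}=\Pi_K(w_k-\alpha g_k)$, where $0<\alpha\le1/L_0$ and the vectors $g_k$ are arbitrary. With $r_k=\dist(g_k,\pc F(w_k))+\varepsilon_0$,
\[
\sum_{k=1}^TS(w_k)^2\le\frac{32}{\alpha}\Big(F(w_0)-\min_KF\Big)+34\sum_{k=0}^{T-1}r_k^2.
\]
\end{proposition}
\begin{proof}
Let $v_k$ be the point of $\pc F(w_k)$ nearest to $g_k$, and let $\Delta_k=w_{k+1}-w_k$. The definition of the projection gives $-g_k-\Delta_k/\alpha\in N_K(w_{k+1})$, and hence $\langle g_k,\Delta_k\rangle\le-\|\Delta_k\|^2/\alpha$. For almost every $s\in[0,1]$, the derivative of $s\mapsto F(w_k+s\Delta_k)$ equals $\langle v,\Delta_k\rangle$ for some $v\in\pc F(w_k+s\Delta_k)$. Integrating,
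\begin{align*}
F(w_{k+1})-F(w_k)&\le\langle v_k,\Delta_k\rangle+\tfrac{L_0}2\|\Delta_k\|^2+\varepsilon_0\|\Delta_k\|\\
&\le-\frac{\|\Delta_k\|^2}{2\alpha}+r_k\|\Delta_k\|\le-\frac{\|\Delta_k\|^2}{4\alpha}+\alpha r_k^2.
\end{align*}
For every $v\in\pc F(w_{k+1})$ we also have
\[
\dist(-v,N_K(w_{k+1}))\le\|v-g_k\|+\|\Delta_k\|/\alpha\le r_k+2\|\Delta_k\|/\alpha.
\]
Thus $S(w_{k+1})^2\le2r_k^2+8\|\Delta_k\|^2/\alpha^2$, and summing over $k$ gives the result.
\end{proof}

\section{Application to WDRO}\label{sec:proofs}

\subsection{Convex potentials and ties}\label{sec:potentials}

For $w\in K$ and $x\in\R^d$, define
\[
\phi_w(z)=\frac{\ell(\theta,z)}{2\lambda}-\frac{\|z\|^2}2,\qquad u_w(x)=\max_{z\in Z}\{\langle x,z\rangle+\phi_w(z)\}.
\]
The function $u_w$ is convex and $R$-Lipschitz. Since
$h(w,x,z)=2\lambda(\langle x,z\rangle+\phi_w(z))+\lambda(\rho-\|x\|^2)$,
we have, for $x\in X$,
\begin{equation}\label{eq:potential}
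H(w,x)=2\lambda u_w(x)+\lambda(\rho-\|x\|^2),\qquad M(w,x)\subset\partial u_w(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:ties}]
The function $\Phi(w,x_1,\dots,x_n)=\sum_iu_w(x_i)$ is Lipschitz on $K\times\R^{nd}$ and convex in $(x_1,\dots,x_n)$. On $K\times X^n$, its subdifferential in these variables contains $\prod_iM(w,x_i)$, which has dimension $\sum_i\dim M(w,x_i)$. Apply Lemma~\ref{lem:singular} with $q=p+1$. The bound on the diameter then follows from \eqref{eq:envelope}.
\end{proof}

\subsection{Uniform estimates and gradient methods}\label{sec:uniformproof}

Assumptions~\ref{ass:growth}--\ref{ass:data} are now in force. Fix $(\beta,\pi)$ with $\delta=\delta(\beta,\pi)\le1$. For $(w,x)\in K\times X$, let $\mu_{w,x}$ be the Gibbs measure, with density $\exp((h(w,x,\cdot)-H^{\beta,\pi}(w,x))/\beta)$ with respect to $\pi$. The growth assumptions allow differentiation under the integral, which gives
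\[
\nabla_wH^{\beta,\pi}(w,x)=\int g(w,x,z)\di\mu_{w,x}(z).
\]
On $K\times X\times Z$, the functions $h$ and $g$ are bounded by $C$, the map $g$ is $C$-Lipschitz in $(w,z)$, and $h$ and $\phi_w(z)$ are $C$-Lipschitz in $w$.

\paragraph{Reduction to a compact sample space.}
By \eqref{eq:tail} and $\beta\le\delta\le1$,
\begin{equation}\label{eq:density}
\frac{\mathrm d\mu_{w,x}}{\mathrm d\pi}(z)\le e^{-1/\beta}e^{-\tau\|z\|^2}\qquad\text{for }z\notin Z.
\end{equation}
Since $\|g\|\le Ce^{C\|z\|}$, it follows that $\int_{Z^c}(1+\|g\|)\di\mu_{w,x}\le C\beta$ and $\mu_{w,x}(Z)\ge1-e^{-1}$. In particular,
\begin{equation}\label{eq:bounded}
\|\nabla_wH^{\beta,\pi}(w,x)\|\le C.
\end{equation}
Replacing $\pi$ by the conditional measure $\pi(\cdot\mid Z)$ replaces $\mu_{w,x}$ by $\mu_{w,x}(\cdot\mid Z)$. This changes the gradient by at most $C\beta$, and it adds $\beta\log(\mu_{w,x}(Z)/\pi(Z))\ge-\beta$ to $H^{\beta,\pi}$. To prove Theorem~\ref{th:main}, we may therefore keep the same number $\delta$ and assume
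\begin{equation}\label{eq:reduction}
\pi(Z)=1,\qquad\beta\le\delta,\qquad0\le H-H^{\beta,\pi}\le\delta\quad\text{on }K\times X.
\end{equation}

Under \eqref{eq:reduction}, define on $\R^d$ the smoothed potential
\[
\tilde u_w(x)=\beta_w\log\int e^{(\langle x,z\rangle+\phi_w(z))/\beta_w}\di\pi(z),\qquad\beta_w=\frac{\beta}{2\lambda}.
\]
It is convex and $R$-Lipschitz, and $\tilde u_w\le u_w$ everywhere. For $x\in X$ we have $H^{\beta,\pi}(w,x)=2\lambda\tilde u_w(x)+\lambda(\rho-\|x\|^2)$, and
\begin{equation}\label{eq:soft}
0\le u_w(x)-\tilde u_w(x)\le\frac{\delta}{2\lambda},\qquad\nabla\tilde u_w(x)=\int z\di\mu_{w,x}(z).
\end{equation}

\begin{lemma}\label{lem:member}
There is a constant $C_1$, with the same dependence as $C$, such that the following hold for $x\in X$, $r>0$ and $w,w'\in K$ with $\|w-w'\|\le r$.
\begin{enumerate}
\item We have $|u_w-u_{w'}|\le C_1r$ on $\R^d$, and the Dirac mass at any $z\in M(w',x)$ belongs to $\cD_{C_1r}u_w(x)$.
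\item Under \eqref{eq:reduction}, $\mu_{w',x}\in\cD_{C_1(\delta+r)}u_w(x)$.
\item Under \eqref{eq:reduction}, if $\lambda'\le\lambda$, then $\mu_{w',x}\in\cD_{C_1(\beta+r)}\tilde u_w(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|\phi_w-\phi_{w'}|\le Cr$ on $Z$, hence $|u_w-u_{w'}|\le Cr$ on $\R^d$. Item 1 follows because $z\in\partial u_{w'}(x)$.

For the other items we use the identity
\[
\beta_{w'}\log\int e^{\langle y,z\rangle/\beta_{w'}}\di\mu_{w',x}(z)=\tilde u_{w'}(x+y)-\tilde u_{w'}(x).
\]
Its left-hand side does not increase when $\beta_{w'}$ is replaced by a larger $\eta$. By \eqref{eq:soft} and $\tilde u_{w'}\le u_{w'}$, its right-hand side is at most $u_w(x+y)-u_w(x)+C(\delta+r)$. This proves item 2.

If $\lambda'\le\lambda$, then $\beta_{w'}\ge\beta_w$, and Jensen's inequality gives $\tilde u_{w'}\le\tilde u_w+Cr$ on all of $\R^d$. At the point $x\in X$ we also have $\tilde u_{w'}(x)\ge\tilde u_w(x)-Cr$, because $H^{\beta,\pi}(\cdot,x)$ is bounded by $C$ and $C$-Lipschitz on $K$. This proves item 3.
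\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:lip}]
Set $N=\kappa n\ge2$ and $r=N^{-3}$. Choose a finite set $\cN\subset K$ with $|\cN|\le N^{Cp}$ such that every $w'\in K$ has a \emph{representative} $w\in\cN$ satisfying $\|w-w'\|\le r$ and $\lambda'\le\lambda$. The product of an $r/2$-net of $\Theta$ with a grid of $\Lambda$ of mesh $r/2$ starting at $\lambda_{\max}$ will do. Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\R^{p+1}$ with $|\mathcal U|\le5^{p+1}$, so that $\|v\|\le2\max_{e\in\mathcal U}\langle e,v\rangle$ for every $v$.

Put $s=t+\log(8|\cN|^2|\mathcal U|)$. Then $s/n\le C\gamma$, and each of Steps 1--4 below fails with probability at most $e^{-t}/4$.

Almost surely, each $u_w$ with $w\in\cN$ is differentiable at every $\xi_i$. For $w\in\cN$ we may thus define
\[
\widehat g(w)=\frac1n\sum_{i=1}^ng(w,\xi_i,\nabla u_w(\xi_i)).
\]
By Assumption~\ref{ass:smooth}, the functions $\psi_{w,e}=\langle e,g(w,\cdot,\cdot)\rangle$, for $e\in\mathcal U$, satisfy the hypotheses of Proposition~\ref{prop:average} with $A=C$.

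\emph{Step 1: subgradients near the net.} Let $w'\in K$ have representative $w$. By \eqref{eq:envelope}, Lemma~\ref{lem:member}.1 and Lemma~\ref{lem:width}, every $v'\in\pc F(w')$ satisfies
\[
\|v'-\widehat g(w)\|\le Cr+\frac Cn\sum_i\sigma_{C_1r}[u_w](\xi_i).
\]
The right-hand side depends only on $w$. Apply Lemma~\ref{lem:chernoff} with $q=3$ and $k=s+C$, noting that $n\sqrt{\kappa r}\le1$, and take a union bound over $\cN$. This gives
\begin{equation}\label{eq:step1}
\|v'-\widehat g(w)\|\le C\gamma\qquad\text{for all }w'\in K,\ v'\in\pc F(w').
\end{equation}

\emph{Step 2: pairs of net points.} For distinct $w_1,w_2\in\cN$, apply Proposition~\ref{prop:average} with $u=u_{w_1}$, $\tilde u=u_{w_2}$, $\psi=\psi_{w_1,e}$, and $\mu_x$ the Dirac mass at $\nabla u_{w_2}(x)$. By \eqref{eq:potential} and Lemma~\ref{lem:member}.1, we can take $\eta=C_1\|w_1-w_2\|$. A union bound over $\cN^2\times\mathcal U$ and the Lipschitz continuity of $g$ in $w$ give
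\[
\|\widehat g(w_1)-\widehat g(w_2)\|\le C(\kappa\|w_1-w_2\|+\gamma)\qquad\text{for all }w_1,w_2\in\cN.
\]
Together with \eqref{eq:step1} and $\kappa r\le\gamma$, this proves Theorem~\ref{th:lip}. Steps 1 and 2 do not involve $\beta$ or $\pi$.

\emph{Step 3: smoothed gradients on the net.} From now on, assume \eqref{eq:reduction}. For $w\in\cN$, apply Proposition~\ref{prop:average} with $u=u_w$, $\tilde u=\tilde u_w$, $\mu_x=\mu_{w,x}$ and $\psi=\psi_{w,e}$. By \eqref{eq:soft} and Lemma~\ref{lem:member}.2 with $w'=w$, we can take $\eta=C\delta$. A union bound gives
\begin{equation}\label{eq:step3}
\|\nabla F^{\beta,\pi}(w)-\widehat g(w)\|\le C(\kappa\delta+\gamma)\qquad\text{for all }w\in\cN.
\end{equation}

\emph{Step 4: smoothed gradients near the net.} We claim that, for all $w'\in K$ with representative $w$,
\begin{equation}\label{eq:step4}
\|\nabla F^{\beta,\pi}(w')-\nabla F^{\beta,\pi}(w)\|\le C\gamma.
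\end{equation}
Suppose first that $\beta\ge N^{-2}$. The density of $\mu_{w',x}$ with respect to $\mu_{w,x}$ lies between $e^{-Cr/\beta}$ and $e^{Cr/\beta}$. As $r/\beta\le1/n$, the claim holds deterministically.

Suppose now that $\beta<N^{-2}$, and let $\eta=2C_1N^{-2}$. By Lemma~\ref{lem:member}.3, both $\mu_{w',\xi_i}$ and $\mu_{w,\xi_i}$ belong to $\cD_\eta\tilde u_w(\xi_i)$. Comparing each of them with the point $\nabla\tilde u_w(\xi_i)$ through Lemma~\ref{lem:width}, we bound the left-hand side of \eqref{eq:step4} by
\[
Cr+\frac Cn\sum_i\sigma_\eta[\tilde u_w](\xi_i).
\]
Since $n\sqrt{\kappa\eta}\le C$, we conclude as in Step 1.

Adding \eqref{eq:step1}, \eqref{eq:step3} and \eqref{eq:step4} proves the first bound of Theorem~\ref{th:main}.

\emph{Step 5: the case $\delta\le N^{-3}$.} Let $w'$ have representative $w$. By items 1 and 2 of Lemma~\ref{lem:member}, the set $\cD_{2C_1r}u_w(\xi_i)$ contains $\mu_{w',\xi_i}$ and the Dirac masses at all points of $M(w',\xi_i)$. Therefore
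\[
\Err(\beta,\pi)\le\frac Cn\max_{w\in\cN}\sum_i\sigma_{2C_1r}[u_w](\xi_i).
\]
We have $n\sqrt{\kappa r}\le N^{-1/2}$, so we may use Lemma~\ref{lem:chernoff} with $q=\sqrt N$. The maximum then exceeds $2Rk$ with probability at most $e^CN^{Cp-k/2}$. This is at most $e^{-t}$ when $k$ is a large enough constant multiple of $p+t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
It suffices to bound $\delta$, which we do by the localization argument of \cite[Lemma~3.8]{Le}. Let $(w,x)\in K\times X$ and $z^*\in M(w,x)$. By \eqref{eq:tail}, $\ball(z^*,1)\subset Z$. Since $\nabla_zh(w,x,z^*)=0$, we have $h\ge H-Cr^2$ on $\ball(z^*,r)$ for $r\le1$. Hence, for every $\pi$,
\begin{equation}\label{eq:gap}
H(w,x)-H^{\beta,\pi}(w,x)\le Cr^2-\beta\log\pi(\ball(z^*,r)).
\end{equation}
Taking $r=\sqrt\beta$ gives $\delta(\beta,\pi_0)\le C_0\beta|\log\beta|$.

For $\widehat\pi_m$, take $r=\max\{\sqrt\beta,\ (C_2(\log m+t)/m)^{1/d}\}$ with $C_2=\max\{(5R)^d,\ 2^{d+3}/a_0\}$. Condition \eqref{eq:eps} ensures $r\le1$ if $C_0$ is large. The ball $Z$ has an $r/2$-net with at most $(5R/r)^d\le m$ points. By the multiplicative Chernoff bound, the ball of radius $r/2$ around a given net point has empirical mass below $\frac12a_0(r/2)^d$ with probability at most
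\[
\exp(-ma_0(r/2)^d/8)\le e^{-t}/m.
\]
Every ball $\ball(z^*,r)$ contains one of these balls. With probability at least $1-e^{-t}$, inequality \eqref{eq:gap} and $r\ge\sqrt\beta$ thus give $\delta(\beta,\widehat\pi_m)\le C_0(r^2+\beta|\log\beta|)$. After enlarging the constant in \eqref{eq:eps}, both value errors are at most $1$. Apply Theorem~\ref{th:main}, conditionally on $\widehat\pi_m$ in the sampled case.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Work on the intersection of the event of Theorem~\ref{th:lip} with the event constructed in the last proof. There $\delta(\beta,\widehat\pi_m)\le1$, and Proposition~\ref{prop:descent} applies with $L_0=C\kappa$ and $\varepsilon_0=C\gamma\le C_0\bar\varepsilon$. Given $w_k$, the vector $g_k$ has mean $\nabla F^{\beta,m}(w_k)$ and, by \eqref{eq:bounded}, variance at most $C/B$. Hence $\E[r_k^2]\le C_0(\bar\varepsilon^{\,2}+1/B)$. Since $|F|\le C$ on $K$, the result follows.
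\end{proof}

\subsection{Lower bounds}\label{sec:lowerproof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Item 1.} Take $\lambda=1/2$ and write $\mu_x$ for the Gibbs measure. Up to a term independent of $z$, we have $h=xz-\frac12(|z|-1)_+^2$. For $x\ne0$ the unique maximizer is $x+\operatorname{sign}x$. So, almost surely, the $\lambda$-component of the gradient error is $\frac1n\sum_iY(\xi_i)$, where
\[
Y(x)=1-\int(z-x)^2\di\mu_x(z).
\]
The density of $\mu_x$ is proportional to $e^{h/\beta-z^2/2}$, and $\partial_zh=\ell'(z)-(z-x)$, where $\ell'=\partial_z\ell$. Let $\chi(z)=\ell'(z)+z-x$. Integration by parts gives
\[
\int\big(\ell'(z)^2-(z-x)^2\big)\di\mu_x=\int\chi\,\partial_zh\di\mu_x=\beta\int(z\chi-\chi')\di\mu_x=O(\beta).
\]
The last estimate is uniform in $|x|\le1$ for small $\beta$, because \eqref{eq:density} bounds the second moment of $\mu_x$. As $1-\ell'(z)^2=(1-z^2)_+$, we obtain
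\[
Y(x)=\int(1-z^2)_+\di\mu_x+O(\beta).
\]
Let $\beta\le x\le\sqrt\beta$ and put $W(z)=\exp\big([x(z-1)-\frac12(|z|-1)_+^2]/\beta\big)$. Splitting the integral at $z=1$,
\[
\int We^{-z^2/2}\di z\le\frac\beta x+e^{x^2/(2\beta)}\sqrt{2\pi\beta}\le\frac{6\beta}x.
\]
Keeping only $z=1-y\in[0,1]$,
\[
\int(1-z^2)_+We^{-z^2/2}\di z\ge e^{-1/2}\int_0^1ye^{-xy/\beta}\di y\ge e^{-1/2}\Big(1-\frac2e\Big)\frac{\beta^2}{x^2}.
\]
Hence $\int(1-z^2)_+\di\mu_x\ge\beta/(40x)$ on this range of $x$. The integral is nonnegative for all other $x$, so
\[
\E[\Err(\beta,\pi_0)]\ge\E Y(\xi_1)\ge\frac12\int_\beta^{\sqrt\beta}\frac{\beta}{40x}\di x-O(\beta)=\frac{\beta|\log\beta|}{160}-O(\beta).
\]

\emph{Item 2.} Here $F=\lambda\rho$. The $\lambda$-component of the error is at least $\frac1n\sum_i\dist(\xi_i,\operatorname{supp}\pi)^2$ in absolute value. Balls of radius $(2m)^{-1/d}$ around $m$ points cover at most half of the volume of the unit ball, which gives the bound.

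\emph{Item 3.} Choose a unit vector $\vartheta$ and $\vartheta_0\in[-1,1]$ with $\langle\vartheta,\xi_i\rangle=\vartheta_0$ for $i=1,\dots,d$, and take $\lambda=1/4$. For these indices, the maximizers are the points $\xi_i+s\vartheta$ where $s$ maximizes $\sqrt{1+s^2}-s^2/4$, that is, $s=\pm\sqrt3$. At these points $\partial_{\vartheta_0}\ell=\mp\sqrt3/2$. By \eqref{eq:envelope}, $\diam\pc F(w)\ge\sqrt3\,d/n$. Any vector is at distance at least half of this diameter from some element of $\pc F(w)$.

\emph{Item 4.} Fix $\lambda=1/4$ and let $\Psi(\theta)=F^\beta(\theta,1/4)$. Writing $\mu_{\theta,i}$ for the Gibbs measure at $\xi_i$,
\[
\Psi''(\theta)=\frac1n\sum_i\Big(\int\partial_\theta^2\ell\di\mu_{\theta,i}+\frac1\beta\operatorname{Var}_{\mu_{\theta,i}}(\partial_\theta\ell)\Big).
\]
We have $|\partial_\theta\ell|\le1$ and $0\le\partial_\theta^2\ell\le1$. If $|\theta-\theta'|\le\beta$, then $\mu_{\theta,i}\le e^2\mu_{\theta',i}$ and $\partial_\theta\ell$ changes by at most $\beta$. The variance at $\theta$ is thus at most $2\beta^2$ plus $2e^2$ times the variance at $\theta'$, and so $\Psi''(\theta)\le3+15\Psi''(\theta')$. Averaging over $\theta'\in[\theta,\theta+\beta]$ gives
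\[
\Psi''(\theta)\le3+\frac{15}{\beta}\big(\Psi'(\theta+\beta)-\Psi'(\theta)\big).
\]
Apply Theorem~\ref{th:lip} and Corollary~\ref{cor:rate} with $t=\log n$. With probability tending to one, the last difference is $O(\log n/n)$ uniformly on $[-1,1]$, and hence $\Psi''=O(\log^2n)$ there. Split $[-1,1]$ into $J=\lceil n\log^2n\rceil$ equal intervals. On each of them, $\Psi'$ increases by $O(1/n)$.

Let $k=\lfloor\log n/(4\log\log n)\rfloor$. For large $n$, a given interval contains at least $k$ data points with probability at least
\[
\binom nkJ^{-k}(1-1/J)^n\ge\frac12\Big(\frac n{kJ}\Big)^k\ge\frac12(\log n)^{-3k}\ge\frac12n^{-3/4}.
\]
Multinomial counts are negatively associated \cite{DR}, so the probability that all counts are below $k$ is at most the product of the individual probabilities. This product is at most $\exp(-Jn^{-3/4}/2)$, which tends to $0$.

Each function $H((\cdot,1/4),\xi_i)$ is convex. By the computation in item 3, its derivative jumps by $\sqrt3$ at $\theta=\xi_i$. Across a closed interval containing $k$ data points, the one-sided derivatives of $F(\cdot,1/4)$ therefore increase by at least $\sqrt3k/n$. By \eqref{eq:envelope}, they are $\theta$-components of elements of $\pc F$. Comparing with $\Psi'$ gives $2\Err(\beta,\pi_0)\ge\sqrt3k/n-O(1/n)$.
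\end{proof}

\section{Conclusion}

For almost every data set, the kinks of the quadratic WDRO objective have size $O(p/n)$. When the data have a density of bounded variation, smoothed gradients approximate all subgradients uniformly, at the same rate as function values, down to the scale $p\log n/n$. Above that scale, gradient methods behave as they do on a smooth problem.

The bounds are informative only when $p$ is small compared with $n$, and Proposition~\ref{prop:lower} shows that this restriction cannot be lifted in general. It would be useful to replace $p$ by an effective dimension for overparametrized models. Other transport costs, reference measures that depend on the data, and data supported on submanifolds are also left open.

\end{document}
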